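\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\parskip\medskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Sc}{\mathcal{S}_{\mathrm c}}
\newcommand{\Sd}{\mathcal{S}_{\mathrm d}}
\newcommand{\Sh}{\widehat{\mathcal{S}}_{\mathrm d}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\DW}{\mathrm{DW}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
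\DeclareMathOperator{\re}{Re}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{\Sigma}}

\begin{document}
\title{Lossless minibatches from DPP kernels: determinantal weights, exact variance transfer, and datasets of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Determinantal point processes (DPPs) with small variance are usually designed in the continuum, while a minibatch has to be drawn from a finite dataset. Tran, Gupta, Bardenet and Ghosh gave a general pipeline that turns a continuous projection DPP with $n$ points into a DPP on $N$ i.i.d.\ data points. Their variance guarantee loses a factor $2$ and an additive term of order at least $n^2/\sqrt N$. We show that the conversion can be done with no loss. For every projection kernel and every $N$, we construct a minibatch of at most $n$ points with positive weights whose expected conditional variance is exactly $1-1/N$ times the continuous variance. Neither the kernel nor the test function needs to be bounded. The construction rounds an arbitrary positive semidefinite matrix to a sparse random diagonal one, preserving the trace exactly and all principal minors in expectation. For the original unweighted DPP, we prove two-sided bounds with constant $1+o(1)$ and additive error of order $n\log n/N$ for kernels with diagonal $O(n)$. They apply once $N\gg n\log n$, and this threshold is sharp. Finally, we remove the additive cost of density estimation, and obtain the optimal rate for every wavelet kernel with $N\ge n$ points from an unknown density.
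\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{determinantal point process} (DPP) is a random set whose correlations are the minors of a kernel \cite{HKPV}. Its points repel each other, and this has been used to beat independent sampling in quadrature \cite{BH}, in stochastic gradient descent \cite{BGL} and in coreset construction \cite{TBA,BGST}. In each case the quantity to control is the variance of a \emph{linear statistic}
\[
\Lambda_{\Ss}(f)=\sum_{Y\in\Ss}f(Y).
\]
One typically starts from a continuous DPP $\Sc$ with $n$ points for which
\[
V(f):=\var[\Lambda_{\Sc}(f)]
\]
is much smaller than $n$. One then looks for a random subset of a dataset $\X=\{X_1,\dots,X_N\}$ with a comparable variance. This paper is about the price of the second step.

\paragraph{Motivation and our contributions.}
Tran, Gupta, Bardenet and Ghosh \cite{TGBG} carry out this step for a general projection kernel $K$. Suppose that the data are i.i.d.\ with density $\rho$, that $K(x,x)/\rho(x)\le K_{\max}$, and that $f$ is bounded. Their discretization theorem \cite[Theorem 3.2]{TGBG} provides a DPP $\Sd$ on $\X$ such that, with high probability,
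\begin{equation}\label{eq:old}
\frac{N-1}{2N}V(f)-2\|f\|_\infty^2K_{\max}^2\mathcal E\ \le\ \var[\Lambda_{\Sd}(f)\mid\X]\ \le\ 2V(f)+4\|f\|_\infty^2K_{\max}^2\mathcal E .
\end{equation}
Here $\mathcal E\gtrsim N^{-1/2}$ and $K_{\max}\ge n$. In expectation their upper bound is $2V(f)+4\|f\|_\infty^2nK_{\max}/N$ \cite[Proposition A.7]{TGBG}. A relative error $\varepsilon$ in the density adds a term of order $\varepsilon^2n\|f\|_\infty^2$ \cite[Theorem 3.3]{TGBG}.

These losses are large. The wavelet kernels of \cite{TGBG} satisfy $V(f)\lesssim n^{1-2s/d}$ for $f$ of regularity $s\le1$ on $\R^d$, which corresponds to the optimal exponent for randomized integration \cite{Novak}. To keep this rate, \eqref{eq:old} requires $N\gtrsim n^{2+4s/d}$. For Lipschitz functions in the plane, that means $N\gtrsim n^4$.

We improve the discretization theorem in three ways.

First, we give an \emph{exact pipeline}. For every projection kernel and every $N$, we construct random weights $w_1,\dots,w_N\ge0$, at most $n$ of them nonzero, such that
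\begin{equation}\label{eq:main}
\E\Big[\var\Big[\sum_{i=1}^Nw_if(X_i)\,\Big|\,\X\Big]\Big]=\Big(1-\frac1N\Big)V(f)
\end{equation}
for all square-integrable test functions (Theorem~\ref{thm:exact}). The correlation functions of all orders are transferred in the same way. If signed weights are allowed, one can keep the minibatch $\Sd$ of \cite{TGBG} and obtain \eqref{eq:main} with ``$\le$'' (Proposition~\ref{prop:signed}).

Second, we find the \emph{sharp range of validity of the unweighted pipeline}. For the very statistic in \eqref{eq:old}, we prove that with high probability
\[
\Big|\sqrt{\var[\Lambda_{\Sd}(f)\mid\X]}-\sqrt{V(f)}\Big|\ \lesssim\ \sqrt{\frac{K_{\max}\log n}{N}}\,\Big(\sqrt{V(f)}+\|f\|_\infty\Big)
\]
as soon as $N\gtrsim K_{\max}\log n$ (Theorem~\ref{thm:hp}). Below this threshold the transfer can fail completely (Proposition~\ref{prop:sharp}).

Third, we show that \emph{the density is not needed}. An error in $\rho$ changes the variance only by a multiplicative factor (Theorem~\ref{thm:density}). A version of our sampler that never evaluates $\rho$ has mean squared error $O(n^{-1-2s/d})$ for every wavelet kernel, already for $N\ge n$ (Theorem~\ref{thm:wavelet}).

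\paragraph{Related work.}
Jaquard and Keriven \cite{JK} give another general comparison between discrete and continuous DPPs, also with additive errors. The later papers \cite{TGG,GTG} build particular kernels directly on a neighbourhood graph of the data, and they cover unknown manifolds. In \cite{GTG} the optimal exponent is reached with $n$ as large as $N$ over polylogarithmic factors, using either stratification or control variates with up to $2n$ evaluations. These results do not compare with an arbitrary continuous kernel. To our knowledge, \eqref{eq:old} is the best general transfer theorem available so far. The sources of our techniques are named where they are used.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:weights} introduces determinantal weights, with proofs in Appendix~\ref{app:weights}. Section~\ref{sec:pipeline} contains the transfer theorems, with proofs in Appendix~\ref{app:pipeline}. Section~\ref{sec:appl} applies them to minibatches, with proofs in Appendix~\ref{app:appl}. Section~\ref{sec:discussion} discusses what remains open.

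\section{Background}\label{sec:background}

{\bf Projection DPPs.}
Let $E$ be a Polish space with a $\sigma$-finite measure $\mu$. Let $\psi=(\psi_1,\dots,\psi_n)$ be a row vector of orthonormal functions in $L^2(\mu)$, possibly complex, and put $K(x,y)=\psi(x)\psi(y)^*$. The projection DPP $\Sc\sim\DPP(K,\mu)$ has $n$ points, and its $k$-point correlation function is $\det[K(x_a,x_b)]_{a,b\le k}$ \cite{HKPV}. By a \emph{test function} we mean a real measurable $f$ with $\int f(x)^2K(x,x)\,\d\mu(x)<\infty$. We have
\begin{equation}\label{eq:V}
\begin{aligned}
V(f)&=\int f(x)^2K(x,x)\,\d\mu(x)-\iint f(x)f(y)|K(x,y)|^2\,\d\mu(x)\d\mu(y)\\
&=\frac12\iint (f(x)-f(y))^2|K(x,y)|^2\,\d\mu(x)\d\mu(y).
\end{aligned}
\end{equation}

{\bf Discrete DPPs.}
We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\bA_T$ for the principal submatrix of $\bA$ indexed by $T$. For a Hermitian matrix $0\preceq\bA\preceq\bI$, the law $\DPP(\bA)$ is defined by $\P(T\subset\Ss)=\det\bA_T$. Suppose that $\bP=\bU\bU^*$, where $\bU\in\C^{N\times m}$ has orthonormal columns. Then $\Ss\sim\DPP(\bP)$ has $m$ points. For $g\in\R^N$ and $\bD=\diag(g)$,
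\begin{equation}\label{eq:VP}
\var\Big[\sum_{i\in\Ss}g_i\Big]=\frac12\sum_{i,j}|\bP_{ij}|^2(g_i-g_j)^2=\|(\bI-\bP)\bD\bU\|_\F^2 .
\end{equation}

{\bf The pipeline of \cite{TGBG}.}
Let $X_1,\dots,X_N$ be i.i.d.\ with law $\rho\,\d\mu$, where $\rho>0$ $\mu$-a.e. We identify subsets of $\X$ with subsets of $[N]$. Let $\bB\in\C^{N\times n}$ have rows $b_i=\psi(X_i)/\sqrt{N\rho(X_i)}$, and set
\begin{equation}\label{eq:L}
\bG=\bB^*\bB,\qquad\bL=\bB\bB^*,\qquad\text{so that}\quad \bL_{ij}=\frac{K(X_i,X_j)}{N\sqrt{\rho(X_i)\rho(X_j)}} .
\end{equation}
The minibatch of \cite{TGBG} is $\Sd\sim\DPP(\bP)$, where $\bP$ is the orthogonal projection onto the range of $\bL$. Replacing $\rho$ by a positive estimate $\hat\rho$ defines $\widehat\bL$, $\widehat\bP$ and $\Sh$. The assumption made in \cite{TGBG} is
\begin{equation}\label{eq:A1}
K(x,x)/\rho(x)\le K_{\max}\quad\text{for $\mu$-a.e.\ }x.\tag{A1}
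\end{equation}

\section{A new class of samplers: determinantal weights}\label{sec:weights}

The matrix $\bL$ is the natural discretization of $K$, but it is not a projection and may have eigenvalues above $1$. Replacing it by $\bP$ distorts the variance. We shall keep $\bL$ as it is, and let the selected points carry random weights.

\begin{definition}[Determinantal weights]\label{def:DW}
Let $\bA\in\C^{N\times N}$ be positive semidefinite. Write
\[
\bA=\begin{pmatrix}a&u^*\\u&\bC\end{pmatrix},\qquad q=|u|^2 .
\]
If $q=0$ (in particular if $N=1$), set $(w_1,\bA')=(a,\bC)$. Otherwise $a>0$, and we set
\[
(w_1,\bA')=
\begin{cases}
\big(a+\frac qa,\ \ \bC-\frac1a\,uu^*\big)&\text{with probability }\frac{a^2}{a^2+q},\\[4pt]
\big(0,\ \ \bC+\frac aq\,uu^*\big)&\text{with probability }\frac{q}{a^2+q}.
\end{cases}
\]
Then draw $(w_2,\dots,w_N)$ by applying the same rule to $\bA'$. The law of $w=(w_1,\dots,w_N)$ is denoted by $\DW(\bA)$.
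\end{definition}

\begin{theorem}[Rounding a positive semidefinite matrix]\label{thm:DW}
For every positive semidefinite $\bA$, the vector $w\sim\DW(\bA)$ is well defined and has the following properties.
\begin{itemize}
\item[(i)] Almost surely $w\ge0$, $\sum_iw_i=\tr\bA$, and at most $\rank\bA$ entries are nonzero.
\item[(ii)] $\E\prod_{i\in T}w_i=\det\bA_T$ for every $T\subset[N]$.
\item[(iii)] $\var[\sum_iw_ig_i]=\frac12\sum_{i,j}|\bA_{ij}|^2(g_i-g_j)^2$ for every $g\in\R^N$.
\item[(iv)] $\E\sum_{i:w_i>0}(w_i-1)^2\le\sum_\lambda(\lambda-1)^2$, where $\lambda$ runs over the nonzero eigenvalues of $\bA$ with multiplicity.
\item[(v)] Given a factorization $\bA=\bB\bB^*$ with $\bB\in\C^{N\times n}$, one can sample $w$ with $O(Nn^2)$ arithmetic operations, in two passes over the rows of $\bB$.
\end{itemize}
\end{theorem}

By (iii), the variance formula \eqref{eq:VP} of projection DPPs extends to every positive semidefinite matrix. Property (ii) alone would not give this. Indeed, for $\lambda\ge\|\bA\|_\op$ and $\Ss\sim\DPP(\bA/\lambda)$, the vector $\lambda\mathbf 1_\Ss$ satisfies (ii), but its variance has the extra term $\sum_ig_i^2(\lambda\bA-\bA^2)_{ii}$. The point is to have (ii) together with a deterministic total weight.

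If $\bA$ is a projection, then (ii) and (iv) show that $w$ is the indicator of a sample from $\DPP(\bA)$. In that case $q=a(1-a)$, and Definition~\ref{def:DW} reduces to the sequential Schur-complement sampler of \cite{LGD,Poulson}, on which it is modelled. Rounding by martingale steps that conserve a total is a familiar idea in survey sampling \cite{DT}. We have not found Definition~\ref{def:DW} or Theorem~\ref{thm:DW} in the literature.

\section{An exact pipeline from the continuum to the discrete}\label{sec:pipeline}

Given $\X$, draw $w\sim\DW(\bL)$ with $\bL$ as in \eqref{eq:L}, and put
\[
\Lambda_w(f)=\sum_{i=1}^Nw_if(X_i).
\]
The sampling cost is $O(Nn^2)$, as for forming and sampling $\Sd$. Our main result is the following.

\begin{theorem}[Exact variance transfer]\label{thm:exact}
Let $K$ be any projection kernel of rank $n$, and let $N\ge1$. The weights $w_i$ are nonnegative, and at most $n$ of them are nonzero. For every test function $f$,
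\[
\E[\Lambda_w(f)\mid\X]=\frac1N\sum_{i=1}^N\frac{K(X_i,X_i)}{\rho(X_i)}f(X_i),
\qquad
\E\big[\var[\Lambda_w(f)\mid\X]\big]=\Big(1-\frac1N\Big)V(f).
\]
Moreover, for every $k\le N$ and every measurable $h:E^k\to[0,\infty)$,
\[
\E\sum_{\ne}w_{i_1}\cdots w_{i_k}\,h(X_{i_1},\dots,X_{i_k})
=\prod_{l=1}^{k-1}\Big(1-\frac lN\Big)\int_{E^k}h\,\det[K(x_a,x_b)]\,\d\mu^{\otimes k},
\]
where the sum is over $k$-tuples of distinct indices.
\end{theorem}

The theorem does not use \eqref{eq:A1}. By Markov's inequality, it gives $\var[\Lambda_w(f)\mid\X]\le V(f)/\delta$ with probability at least $1-\delta$, for every $N$. The conditional mean is also explicit. If $K(x,x)>0$ a.e., then $\sum_iw_if(X_i)\rho(X_i)/K(X_i,X_i)$ is conditionally unbiased for the empirical average of $f$. Its mean squared error is $1-1/N$ times that of the corresponding continuous quadrature.

No constant smaller than $1-1/N$ works for all kernels. To see this, let $n=1$ and consider any rule with at most one nonzero weight, conditional means $\bL_{ii}$, and expected conditional variance at most $cV(f)$ for all $f$. Taking $f=1$ forces that weight to equal $\tr\bL$. The means then determine the law of its position, so the rule is $\DW(\bL)$.

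For repeated sampling one may prefer $\Sd$, since further samples cost $O(n^3\log n)$ in expectation after preprocessing \cite{BTA}. Signed weights, computable in time $O(n^3)$ from $\bG$ and the selected rows of $\bB$, make that sampler lossless too.

\begin{proposition}[Lossless weights for $\Sd$]\label{prop:signed}
For $i\in\Sd$, let $v_i=\re\big[(\bL^2)_{\Sd}(\bL_{\Sd})^{-1}\big]_{ii}$, and put $\Lambda_v(f)=\sum_{i\in\Sd}v_if(X_i)$. For every dataset and every test function,
\[
\E[\Lambda_v(f)\mid\X]=\E[\Lambda_w(f)\mid\X],\qquad\var[\Lambda_v(f)\mid\X]\le\var[\Lambda_w(f)\mid\X].
\]
\end{proposition}

We turn to two-sided bounds that hold with high probability. They apply both to $\Lambda_w$ and to the unweighted statistic of \eqref{eq:old}.

\begin{theorem}[Transfer with high probability]\label{thm:hp}
Assume \eqref{eq:A1}. Let $f$ be bounded, let $\delta\in(0,1)$, and suppose that
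\[
\theta:=\sqrt{\frac{K_{\max}\log(6n/\delta)}{N}}\le\frac14 .
\]
With probability at least $1-\delta$ over $\X$, the set $\Sd$ has exactly $n$ points, and both $\sigma=\sqrt{\var[\Lambda_{\Sd}(f)\mid\X]}$ and $\sigma=\sqrt{\var[\Lambda_w(f)\mid\X]}$ satisfy
\[
\big|\sigma-\sqrt{V(f)}\big|\le\theta\,\big(4\sqrt{V(f)}+7\|f\|_\infty\big).
\]
\end{theorem}

Thus the ratio of the discrete to the continuous variance tends to $1$ whenever $\theta\to0$ and $\theta^2\|f\|_\infty^2=o(V(f))$. On the scale of variances, the additive error $K_{\max}^2/\sqrt N$ of \eqref{eq:old} becomes $K_{\max}\log n/N$. For wavelet kernels with $K_{\max}\asymp n$ and $d\ge2$, the bound $O(n^{1-2s/d})$ is therefore inherited for $N\gtrsim n\log n$, in place of $N\gtrsim n^{2+4s/d}$.

The restriction on $\theta$ excludes no regime in which \eqref{eq:old} shows variance reduction. Indeed, the error in \cite{TGBG} satisfies $\mathcal E\ge\frac4N\log\frac{n^2+1}\delta$. For $\theta>1/4$, the last term of \eqref{eq:old} then exceeds a third of the trivial bound $n\|f\|_\infty^2$. In fact, a restriction of this order is necessary, and so is an additive term.

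\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\mu$ be Lebesgue measure on $[0,1)$, and let $\rho=1$.
\begin{itemize}
\item[(i)] For each $n\ge2$ there are a projection kernel of rank $n$ with $K_{\max}=2n$, and a function with $\|f\|_\infty=1$ and $V(f)=1/n$, such that
\[
\P\big(\var[\Lambda_{\Sd}(f)\mid\X]\ge n^{3/4}/128\big)\to1\qquad(n\to\infty),
\]
uniformly over $n\le N\le\frac18K_{\max}\log n$.
\item[(ii)] For each $n\ge1$ and $N\ge2n$ there are a projection kernel of rank $n$ with $K_{\max}=n$, and a function with $\|f\|_\infty=1$ and $V(f)\ge K_{\max}/(2N)$, such that $f$ vanishes on $\X$ with probability at least $1/4$.
\end{itemize}
\end{proposition}

In example (i), the weighted minibatch has expected conditional variance below $1/n$, so the weights make a real difference. Example (ii) shows that the term $\theta\|f\|_\infty$ in Theorem~\ref{thm:hp} is optimal up to the logarithm, whatever the subsampling method.

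It remains to treat an estimated density. Given $\X$, let $\hat w\sim\DW(\widehat\bL)$.

\begin{theorem}[Transfer with an inexact density]\label{thm:density}
Let $\hat\rho$ be any positive function, possibly depending on $\X$. Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $\rho(X_i)/\hat\rho(X_i)$ over $i\in[N]$. For every dataset and every $f$,
\begin{align*}
\alpha_-^2\var[\Lambda_w(f)\mid\X]&\le\var[\Lambda_{\hat w}(f)\mid\X]\le\alpha_+^2\var[\Lambda_w(f)\mid\X],\\
\frac{\alpha_-}{\alpha_+}\var[\Lambda_{\Sd}(f)\mid\X]&\le\var[\Lambda_{\Sh}(f)\mid\X]\le\frac{\alpha_+}{\alpha_-}\var[\Lambda_{\Sd}(f)\mid\X].
\end{align*}
\end{theorem}

This removes the term $\varepsilon^2n\|f\|_\infty^2$ from \cite[Theorem 3.3]{TGBG}. The estimate $\hat\rho$ need not even be consistent. If $\rho$ is bounded above and below, the choice $\hat\rho=1$ preserves every rate.

\section{Applications: minibatches without density estimation}\label{sec:appl}

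\paragraph{General kernels.}
We now estimate the empirical average of $f$ without evaluating $\rho$, which in this section is allowed to vanish. Suppose that $K(X_i,X_i)>0$ for all $i$, and draw
\begin{equation}\label{eq:p}
p\sim\DW(\bA),\qquad\bA_{ij}=\frac{K(X_i,X_j)}{N\sqrt{K(X_i,X_i)K(X_j,X_j)}} .
\end{equation}
Write
\[
\MSE(f\mid\X)=\E\Big[\Big(\sum_ip_if(X_i)-\frac1N\sum_if(X_i)\Big)^2\,\Big|\,\X\Big].
\]

\begin{theorem}[Density-free minibatches]\label{thm:free}
The vector $p$ is a probability vector with at most $n$ nonzero entries, and $\E[p_i\mid\X]=1/N$. For every dataset,
\begin{equation}\label{eq:mse}
\MSE(f\mid\X)=\frac1{2N^2}\sum_{i\ne j}\frac{|K(X_i,X_j)|^2}{K(X_i,X_i)K(X_j,X_j)}\,(f(X_i)-f(X_j))^2 .
\end{equation}
If the data are i.i.d.\ with a density satisfying $\rho(x)\le\Gamma K(x,x)/n$, then for every $N$ and every test function,
\[
\E[\MSE(f\mid\X)]\le\Gamma^2\,V(f)/n^2 .
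\]
\end{theorem}

The bound involves $V(f)$ itself, so neither $\rho$ nor the diagonal of $K$ has to be smooth. A non-constant diagonal is what leads to the control variates, and the extra evaluations of $f$, in \cite{TGBG,GTG}.

Formula \eqref{eq:mse} also holds for kernels computed from the data. Let $\mathbf\Pi$ be a projection matrix of rank $n$ with $\mathbf\Pi_{ii}\ge n/(\Gamma N)$, and use $\mathbf\Pi_{ij}$ in place of $K(X_i,X_j)$. By \eqref{eq:VP}, the mean squared error is at most $\Gamma^2/n^2$ times the variance of $\Lambda_\Ss(f)$ under $\DPP(\mathbf\Pi)$. For the graph heat kernels of \cite[Section 3]{GTG}, this gives the rate proved there with $n$ evaluations instead of $2n$, and with positive weights.

\paragraph{Wavelet kernels.}
Let $\phi$ be a bounded orthonormal scaling function with $\int\phi=1$, supported in $[-c,c]$ for an integer $c\ge1$. For an integer $J\ge0$, let $K$ be the projection kernel on $\R^d$ spanned by the functions
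\[
x\mapsto\prod_{l=1}^d2^{J/2}\phi(2^Jx_l-k_l),\qquad k\in\{-c,\dots,2^J+c\}^d .
\]
Its rank is $n=(2^J+2c+1)^d$. This is the kernel of \cite{TGBG} with the boundary translates added, so that $f$ need not vanish near the boundary of the unit cube. We write $|f|_{C^{0,s}}$ for the H\"older seminorm on that cube. We write $|f|_{H^s}$ for the Gagliardo seminorm if $s<1$, and for $\|\nabla f\|_{L^2}$ if $s=1$.

\begin{theorem}[Wavelet minibatches for every dataset size]\label{thm:wavelet}
Let $X_1,\dots,X_N$, $N\ge2$, be i.i.d.\ with a density $\rho\in L^2([0,1]^d)$, and let $p$ be given by \eqref{eq:p}. There is a constant $C=C(c,d)$ such that the following hold.
\begin{itemize}
\item[(i)] For $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $s\in(0,1]$ and all $f\in C^{0,s}$,
\[
\MSE(f\mid\X)\le C\,|f|_{C^{0,s}}^2\,n^{-2s/d}\Big(\frac{\|\rho\|_{L^2}^2}{n}+\frac{\log(1/\delta)}N\Big).
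\]
\item[(ii)] If $\rho$ is bounded, then for $s\in(0,1]$ and $f\in H^s$,
\[
\E[\MSE(f\mid\X)]\le C\,\|\rho\|_\infty^2\,|f|_{H^s}^2\,n^{-1-2s/d}.
\]
\end{itemize}
\end{theorem}

In \cite[Theorem 5.2]{TGBG}, the rate $n^{-1-2s/d}$ is proved for the Haar function, a known $C^1$ density bounded away from zero, and $N\gtrsim n^{2+4s/d}$. Part (i) gives it for every scaling function, an unknown $L^2$ density, and $N\ge n$. For the Haar function, \eqref{eq:p} is classical stratified sampling with weights proportional to the cell counts; see \cite[Section 4]{GTG} for its analysis on point clouds. The new case is that of overlapping supports.

\section{Discussion}\label{sec:discussion}

Every variance bound for a continuous projection DPP passes unchanged, in expectation, to a positively weighted minibatch from an i.i.d.\ dataset of any size. For the unweighted DPP of \cite{TGBG}, the dataset size needed in the worst case is of order $K_{\max}\log n$. We have not changed the exponent $1+2s/d$ for wavelet minibatches, and we report no numerical experiments.

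Two questions remain. Our analysis of $\DW(\bA)$ concerns moments. The weights are close to $1$ on average when $\bG$ is close to $\bI$, by Theorem~\ref{thm:DW}(iv), but we do not prove a Bernstein inequality for them. The uniform coreset guarantees of \cite{BGST}, which rest on such an inequality, are thus available for $\Sd$ but not yet for $\DW(\bL)$ in general. It would also be useful to draw repeated samples from $\DW(\bL)$ in time independent of $N$, as is possible with the signed weights of Proposition~\ref{prop:signed}.

\appendix

\section{Technical appendix to determinantal weights}\label{app:weights}

\begin{proof}[Proof of Theorem~\ref{thm:DW}]
We prove that $w$ is well defined, and (i) and (ii), by induction on $N$. The case $N=1$ is clear. If $q=0$, then $\bA$ is block diagonal with blocks $a$ and $\bC$, and the claims follow from those for $\bC$. So let $q>0$. Both outcomes in Definition~\ref{def:DW} have the form
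\begin{equation}\label{eq:xi}
w_1=a-\xi q,\qquad\bA'=\bC+\xi\,uu^*,
\end{equation}
where $\xi=-1/a$ in the first case and $\xi=a/q$ in the second. Note that
\[
\E\xi=-\frac1a\cdot\frac{a^2}{a^2+q}+\frac aq\cdot\frac q{a^2+q}=0 .
\]

(i) By \eqref{eq:xi}, $w_1+\tr\bA'=\tr\bA$. The Schur complement $\bC_0=\bC-uu^*/a$ is positive semidefinite and has rank $\rank\bA-1$. In the first case, $w_1>0$ and $\bA'=\bC_0$. In the second case, $w_1=0$ and $\bA'=\bC_0+(1/a+a/q)uu^*$, which is positive semidefinite of rank at most $\rank\bA$. In both cases the rule applies to $\bA'$, and
\[
\mathbf 1\{w_1>0\}+\rank\bA'\le\rank\bA .
\]
The induction hypothesis gives (i).

(ii) Let $T\subset\{2,\dots,N\}$. By induction, $\E[\prod_{i\in T}w_i\mid\xi]=\det(\bC_T+\xi u_Tu_T^*)$. This is an affine function of $\xi$, because $u_Tu_T^*$ has rank at most one. Since $\E\xi=0$,
\[
\E\prod_{i\in T}w_i=\det\bC_T=\det\bA_T .
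\]
For the set $\{1\}\cup T$, only the first case contributes. Schur's determinant formula gives
\[
\E\Big[w_1\prod_{i\in T}w_i\Big]=\frac{a^2}{a^2+q}\cdot\frac{a^2+q}a\,\det(\bC_0)_T=a\det(\bC_0)_T=\det\bA_{\{1\}\cup T}.
\]

(iii) By (ii), $\mathrm{Cov}(w_i,w_j)=-|\bA_{ij}|^2$ for $i\ne j$. By (i), $\sum_jw_j$ is deterministic, so each row of the covariance matrix sums to zero. Hence $\var w_i=\sum_{j\ne i}|\bA_{ij}|^2$, and
\[
\var\Big[\sum_iw_ig_i\Big]=\sum_{i\ne j}|\bA_{ij}|^2(g_i^2-g_ig_j)=\frac12\sum_{i,j}|\bA_{ij}|^2(g_i-g_j)^2 .
\]

(iv) We have just seen that $\E w_i^2=\sum_j|\bA_{ij}|^2$, so $\E\sum_iw_i^2=\tr\bA^2$. With (i), this yields
\[
\E\sum_{i:w_i>0}(w_i-1)^2\le\tr\bA^2-2\tr\bA+\rank\bA=\sum_\lambda(\lambda-1)^2 .
\]

(v) Let $\bB_{\ge i}$ consist of the rows $b_i,\dots,b_N$, and let $\bG_i=\sum_{j>i}b_j^*b_j$. The first pass computes $\bG_0$. In the second pass, we store the matrix treated at step $i$ in the form $\bB_{\ge i}\bH\bB_{\ge i}^*$, where $\bH$ is $n\times n$ Hermitian and initially $\bH=\bI$. Put $z=\bH b_i^*$ and $\bG_i=\bG_{i-1}-b_i^*b_i$. Then
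\[
a=b_iz,\qquad u=\bB_{\ge i+1}z,\qquad q=z^*\bG_iz,
\]
and \eqref{eq:xi} amounts to replacing $\bH$ by $\bH+\xi zz^*$. The vector $u$ is never formed, so each step costs $O(n^2)$.
\end{proof}

\section{Technical appendix to the pipeline}\label{app:pipeline}

Throughout this appendix, $\bD=\diag(f(X_1),\dots,f(X_N))$. Theorem~\ref{thm:DW}(iii) reads
\begin{equation}\label{eq:comm}
\var[\Lambda_w(f)\mid\X]=\frac12\|\bD\bL-\bL\bD\|_\F^2=\frac1{2N^2}\sum_{i\ne j}(f(X_i)-f(X_j))^2\frac{|K(X_i,X_j)|^2}{\rho(X_i)\rho(X_j)} .
\end{equation}
The last sum appears in \cite[Appendix A]{TGBG} as an approximation to the variance under $\Sd$. For determinantal weights it is the variance itself.

\subsection{Proof of Theorem~\ref{thm:exact}}

Since $\rank\bL\le n$, the claims on the sign, the support and the conditional mean follow from Theorem~\ref{thm:DW}(i) and (ii). For $i\ne j$, the pair $(X_i,X_j)$ has density $\rho(x)\rho(y)>0$. By \eqref{eq:V}, each of the $N(N-1)$ summands in \eqref{eq:comm} therefore has expectation $2V(f)$. This proves the variance identity.

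For distinct $i_1,\dots,i_k$, Theorem~\ref{thm:DW}(ii) gives
\[
\E[w_{i_1}\cdots w_{i_k}\mid\X]=\frac{\det[K(X_{i_a},X_{i_b})]}{N^k\rho(X_{i_1})\cdots\rho(X_{i_k})} .
\]
Multiplying by $h(X_{i_1},\dots,X_{i_k})$ and taking expectations gives $N^{-k}\int h\det[K(x_a,x_b)]\,\d\mu^{\otimes k}$. There are $N(N-1)\cdots(N-k+1)$ such tuples.\qed

\subsection{Proof of Proposition~\ref{prop:signed}}

We adapt the Cauchy--Binet computation of Ermakov and Zolotukhin \cite{EZ}; see also \cite{GBV}. All expectations are conditional on $\X$, and we may assume $m=\rank\bL\ge1$. Write $\bL=\bU\bS\bU^*$, where $\bU$ has orthonormal columns $u_1,\dots,u_m$ and $\bS$ is positive diagonal. For a matrix with $N$ rows, $[T]$ denotes the restriction to the rows in $T$. Put $S=\Sd$, so that $\P(S=T)=|\det\bU[T]|^2$ for $|T|=m$.

Almost surely $\bU[S]$ is invertible, and $(\bL^2)_S(\bL_S)^{-1}=\bU[S]\,\bS\,\bU[S]^{-1}$. Therefore
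\[
\Lambda_v(f)=\re\tr\big(\bU[S]^{-1}(\bD\bU\bS)[S]\big).
\]
Decompose $\bD\bU\bS=\bU(\bU^*\bD\bU\bS)+\bZ$, where $\bZ=(\bI-\bP)\bD\bU\bS$. The columns $z_1,\dots,z_m$ of $\bZ$ are orthogonal to all the $u_l$. Let $\bU^{(k)}$ be $\bU$ with its $k$-th column replaced by $z_k$. By Cramer's rule,
\[
\Lambda_v(f)=\tr(\bD\bL)+\re\zeta,\qquad\zeta=\sum_{k=1}^m\frac{\det\bU^{(k)}[S]}{\det\bU[S]} .
\]
By the Cauchy--Binet formula, $\E\zeta=\sum_k\det(\bU^*\bU^{(k)})$. This vanishes, since the $k$-th column of $\bU^*\bU^{(k)}$ is zero. As $\tr(\bD\bL)=\E[\Lambda_w(f)\mid\X]$, the means agree.

Next, adding back the sets $T$ with $\det\bU[T]=0$, we get
\[
\E|\zeta|^2\le\sum_{|T|=m}\Big|\sum_k\det\bU^{(k)}[T]\Big|^2=\sum_{k,l}\det\big((\bU^{(l)})^*\bU^{(k)}\big).
\]
For $k\ne l$, the $k$-th row of the last matrix is $u_k^*\bU^{(k)}=0$. For $k=l$, the determinant equals $|z_k|^2$. Hence
\[
\var[\Lambda_v(f)\mid\X]\le\|\bZ\|_\F^2=\|(\bI-\bP)\bD\bL\|_\F^2 .
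\]
With respect to $\bP$ and $\bI-\bP$, the two off-diagonal blocks of $\bD\bL-\bL\bD$ are $(\bI-\bP)\bD\bL$ and minus its adjoint. So the right-hand side is at most $\frac12\|\bD\bL-\bL\bD\|_\F^2$, and \eqref{eq:comm} concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:hp}}

We use two standard inequalities.

\emph{Matrix Chernoff} (a consequence of \cite[Theorem 5.1.1]{Tropp}). Let $\mathbf Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|\mathbf Y_i\|_\op\le\tau$ and $\sum_i\E\mathbf Y_i=\bI$. For $\eta\in(0,1)$,
\begin{equation}\label{eq:chernoff}
\P\Big(\Big\|\sum_i\mathbf Y_i-\bI\Big\|_\op>\eta\Big)\le2n\,e^{-\eta^2/(3\tau)} .
\end{equation}

\emph{Bernstein in Hilbert space} (a consequence of \cite[Theorem 3.4]{Pinelis}). Let $\xi_i$ be independent centred vectors in a Hilbert space with $\|\xi_i\|\le\beta$ and $\sum_i\E\|\xi_i\|^2\le v$. For $\ell>0$,
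\begin{equation}\label{eq:bernstein}
\P\Big(\Big\|\sum_i\xi_i\Big\|>\sqrt{2v\ell}+\tfrac23\beta\ell\Big)\le2e^{-\ell}.
\end{equation}

The idea is to subtract from $f\psi$ its projection onto the span of the $\psi_k$ \emph{before} discretizing. This combines the residual form of the variance \cite[Lemma B.1]{TGBG} with the usual analysis of least squares from random points \cite{CDL}. By homogeneity, assume $\|f\|_\infty=1$, and write $V=V(f)$. Define
\[
\bM=\int f\,\psi^*\psi\,\d\mu,\qquad r(x)=f(x)\psi(x)-\psi(x)\bM .
\]
The matrix $\bM$ is Hermitian, with $\|\bM\|_\op\le1$ and $\|\bM\|_\F^2=\iint f(x)f(y)|K(x,y)|^2\,\d\mu\d\mu$. Orthonormality and \eqref{eq:V} give
\begin{equation}\label{eq:r}
\int\psi^*r\,\d\mu=0,\qquad\int|r|^2\,\d\mu=V,\qquad|r(x)|\le2|\psi(x)| .
\end{equation}
Let $\bR$ have rows $r_i=r(X_i)/\sqrt{N\rho(X_i)}$, so that $\bD\bB=\bB\bM+\bR$. Put
\[
W=\|\bR\|_\F^2,\qquad Y=\|\bB^*\bR\|_\F .
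\]

\begin{lemma}\label{lem:det}
If $\|\bG-\bI\|_\op\le\eta\le1/2$, then $|\Sd|=n$, and both standard deviations in Theorem~\ref{thm:hp} satisfy
\[
|\sigma-\sqrt W|\le\eta\sqrt W+\sqrt2\,Y .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\bG^{1/2}$ and of $\bG^{-1/2}$ lie in $[1-\eta,1+\eta]$. The matrix $\bU=\bB\bG^{-1/2}$ has $n$ orthonormal columns and $\bP=\bU\bU^*$, so $|\Sd|=n$.

For $\Sd$, formula \eqref{eq:VP} and $(\bI-\bP)\bB=0$ give $\sigma=\|(\bI-\bP)\bR\bG^{-1/2}\|_\F$. Moreover, $\|\bP\bR\|_\F=\|\bG^{-1/2}\bB^*\bR\|_\F\le\sqrt2\,Y$. It follows that
\[
(1-\eta)(\sqrt W-\sqrt2\,Y)\le\sigma\le(1+\eta)\sqrt W ,
\]
which implies the claim.

For $w$, we have $\bD\bL-\bL\bD=\bR\bB^*-\bB\bR^*$, because $\bM$ is Hermitian. By \eqref{eq:comm},
\[
\sigma^2=\|\bR\bG^{1/2}\|_\F^2-\re\tr\big((\bB^*\bR)^2\big).
\]
The last term is at most $Y^2$ in absolute value, so $\sigma$ is within $Y$ of $\|\bR\bG^{1/2}\|_\F$. The latter is within $\eta\sqrt W$ of $\sqrt W$.
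\end{proof}

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$,
\[
\|\bG-\bI\|_\op\le2\theta,\qquad Y\le\sqrt2\,\theta\sqrt V+\tfrac43\theta^2,\qquad|\sqrt W-\sqrt V|\le4\theta .
\]
\end{lemma}

\begin{proof}
Let $\tau=K_{\max}/N$ and $\ell=\log(6n/\delta)$, so that $\theta^2=\tau\ell$. By \eqref{eq:A1} and \eqref{eq:r}, we have $|b_i|^2\le\tau$, $|r_i|^2\le4\tau$ and $\sum_i\E|r_i|^2=V$. We show that each bound fails with probability at most $\delta/3$.

For the first, apply \eqref{eq:chernoff} to $\mathbf Y_i=b_i^*b_i$ with $\eta=2\theta$.

For the second, $\bB^*\bR=\sum_ib_i^*r_i$ is a sum of independent matrices, centred by \eqref{eq:r}. Since $\|b_i^*r_i\|_\F=|b_i||r_i|$, we may apply \eqref{eq:bernstein} with $\beta=2\tau$ and $v=\tau V$.

For the third, apply \eqref{eq:bernstein} to the variables $|r_i|^2-\E|r_i|^2$, with $\beta=4\tau$ and $v=4\tau V$. This gives
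\[
|W-V|\le2\sqrt2\,\theta\sqrt V+\tfrac83\theta^2 .
\]
Let $t=|\sqrt W-\sqrt V|$. The left-hand side equals $t(\sqrt W+\sqrt V)$, which is at least $t\max(t,\sqrt V)$. If $t>4\theta$, the right-hand side is at most $(\frac1{\sqrt2}+\frac16)\,t\max(t,\sqrt V)$, a contradiction.
\end{proof}

\begin{proof}[End of proof of Theorem~\ref{thm:hp}]
On the event of Lemma~\ref{lem:event}, Lemma~\ref{lem:det} applies with $\eta=2\theta$. Using $\theta\le1/4$, we obtain
\[
|\sigma-\sqrt V|\le4\theta+2\theta(\sqrt V+4\theta)+2\theta\sqrt V+\tfrac{4\sqrt2}3\theta^2\le4\theta\sqrt V+7\theta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Divide $[0,1)$ into $n$ intervals of equal length, called cells.

(i) Let $f$ equal $0$ on the first half of each cell, $1$ on its third quarter and $-1$ on its last quarter. Put $\gamma=n^{-2}$. Let $\psi_k\ge0$ be supported on the $k$-th cell, with $\psi_k^2=2n(1-\gamma)$ on the first half and $\psi_k^2=2n\gamma$ on the second half. These functions are orthonormal, and \eqref{eq:A1} holds with $K_{\max}=2n$. The process $\Sc$ consists of independent points with densities $\psi_k^2$, so $V(f)=n\gamma=1/n$.

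The matrix $\bP$ has one block of rank one for each occupied cell. Thus $\Sd$ picks one data point from each occupied cell, independently, with probabilities proportional to $\psi_k^2$. Let $Z$ be the number of cells containing exactly two data points, one in each of the last two quarters. Each such cell contributes $1$ to the variance, so $\var[\Lambda_{\Sd}(f)\mid\X]\ge Z$. For $n\le N\le\frac14n\log n$,
\[
\E Z=n\,\frac{N(N-1)}{16n^2}\Big(1-\frac1n\Big)^{N-2}\ge\frac n{32}\,e^{-N/(n-1)}\ge\frac{n^{3/4}}{64}.
\]
Moving one data point changes $Z$ by at most $2$, so $\var Z\le2N$ by the Efron--Stein inequality. Chebyshev's inequality gives $\P(Z<n^{3/4}/128)=O(n^{-1/2}\log n)$.

(ii) Let $\psi_k$ be $\sqrt n$ times the indicator of the $k$-th cell, and let $f=\mathbf 1_{[0,1/N)}$. Then $V(f)=\frac nN(1-\frac nN)\ge\frac n{2N}$. The interval $[0,1/N)$ contains no data point with probability $(1-1/N)^N\ge1/4$.\qed

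\subsection{Proof of Theorem~\ref{thm:density}}

Let $\bQ=\diag\big(\sqrt{\rho(X_i)/\hat\rho(X_i)}\big)$, so that $\widehat\bL=\bQ\bL\bQ$. Then $\alpha_-^2|\bL_{ij}|^2\le|\widehat\bL_{ij}|^2\le\alpha_+^2|\bL_{ij}|^2$, and the first claim follows from Theorem~\ref{thm:DW}(iii).

For the second claim, let the columns of $\bU$ form an orthonormal basis of the range of $\bL$. Put $\bH=\bU^*\bQ^2\bU\succeq\alpha_-\bI$. The columns of $\widehat\bU=\bQ\bU\bH^{-1/2}$ form an orthonormal basis of the range of $\widehat\bL$. Since $\bD$ commutes with $\bQ$, and $(\bI-\widehat\bP)\bQ\bP=0$, we have
\[
(\bI-\widehat\bP)\bD\widehat\bU=(\bI-\widehat\bP)\,\bQ\,(\bI-\bP)\bD\bU\,\bH^{-1/2}.
\]
Hence
\[
\|(\bI-\widehat\bP)\bD\widehat\bU\|_\F^2\le\frac{\alpha_+}{\alpha_-}\,\|(\bI-\bP)\bD\bU\|_\F^2 .
\]
By \eqref{eq:VP}, this is the upper bound. Exchanging $\rho$ and $\hat\rho$ gives the lower bound.\qed

\section{Technical appendix to the applications}\label{app:appl}

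\subsection{Proof of Theorem~\ref{thm:free}}

The matrix $\bA$ in \eqref{eq:p} is positive semidefinite, has rank at most $n$, and has all diagonal entries equal to $1/N$. Theorem~\ref{thm:DW} gives the claims on $p$ and formula \eqref{eq:mse}.

If $\rho(x)\le\Gamma K(x,x)/n$, then $K(X_i,X_i)>0$ almost surely. Taking expectations in \eqref{eq:mse},
\[
\E[\MSE(f\mid\X)]\le\frac12\iint_{\rho(x)\rho(y)>0}(f(x)-f(y))^2|K(x,y)|^2\frac{\rho(x)\rho(y)}{K(x,x)K(y,y)}\,\d\mu(x)\d\mu(y).
\]
The fraction is at most $\Gamma^2/n^2$, and \eqref{eq:V} concludes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:wavelet}}

A scaling function as in the statement satisfies $\sum_{k\in\mathbb Z}\phi(t-k)=1$ for a.e.\ $t$ \cite[Lemma B.2]{TGBG}. Our index set contains every translate that is nonzero somewhere on $[0,1]^d$. Hence $K(x,x)>0$ a.e.\ on the cube, and $p$ is well defined almost surely.

Put $h=2c\,2^{-J}$. Since $n^{1/d}\le(2c+2)2^J$, we have $h\le2c(2c+2)\,n^{-1/d}$. The kernel vanishes when $\|x-y\|_\infty>h$, and $|K(x,y)|^2\le K(x,x)K(y,y)$ everywhere. So \eqref{eq:mse} gives
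\begin{equation}\label{eq:local}
\MSE(f\mid\X)\le\frac1{2N^2}\sum_{i\ne j}\mathbf 1\{\|X_i-X_j\|_\infty\le h\}\,(f(X_i)-f(X_j))^2 .
\end{equation}

(i) Let $U$ be the proportion of pairs $i\ne j$ with $\|X_i-X_j\|_\infty\le h$. By \eqref{eq:local}, for all $s$ and $f$,
\[
\MSE(f\mid\X)\le\tfrac12|f|_{C^{0,s}}^2(\sqrt d\,h)^{2s}\,U .
\]
By the Cauchy--Schwarz inequality,
\[
\E U=\int_{\|z\|_\infty\le h}\int\rho(x)\rho(x+z)\,\d x\,\d z\le(2h)^d\|\rho\|_{L^2}^2 .
\]
We now use Hoeffding's averaging argument \cite{Hoeffding}. Let $m=\lfloor N/2\rfloor\ge N/3$. Then $mU$ is the average, over all permutations $\pi$ of $[N]$, of
\[
\sum_{l=1}^m\mathbf 1\{\|X_{\pi(2l-1)}-X_{\pi(2l)}\|_\infty\le h\}.
\]
Each of these sums is binomial with parameters $m$ and $\E U$. Jensen's inequality gives $\E e^{mU}\le\exp(m(e-1)\E U)$. By Markov's inequality, with probability at least $1-\delta$,
\[
U\le(e-1)(2h)^d\|\rho\|_{L^2}^2+\frac{3\log(1/\delta)}N .
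\]
This event depends on neither $s$ nor $f$, and (i) follows from the bound on $h$.

(ii) Let $\Omega=(0,1)^d$. Taking expectations in \eqref{eq:local} gives $\E[\MSE(f\mid\X)]\le\frac12\|\rho\|_\infty^2\,I$, where
\[
I=\iint_{\Omega\times\Omega}\mathbf 1\{\|x-y\|_\infty\le h\}\,(f(x)-f(y))^2\,\d x\,\d y .
\]
For $s<1$, we have
\[
I\le(\sqrt d\,h)^{d+2s}\iint_{\Omega\times\Omega}\frac{(f(x)-f(y))^2}{|x-y|^{d+2s}}\,\d x\,\d y=(\sqrt d\,h)^{d+2s}|f|_{H^s}^2 .
\]
For $s=1$, we use the translation estimate
\[
\int_{\Omega\cap(\Omega-z)}(f(x+z)-f(x))^2\,\d x\le|z|^2\,\|\nabla f\|_{L^2(\Omega)}^2 .
\]
It holds for smooth $f$ by integrating along segments in the convex set $\Omega$, and for $f\in H^1$ by density. Integrating over $\|z\|_\infty\le h$ gives $I\le d\,h^2(2h)^d\,|f|_{H^1}^2$. In both cases, $I\le C|f|_{H^s}^2\,n^{-1-2s/d}$.\qed

\end{document}
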